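# Minimax Particle Numbers for the PHD Filter with a Sampled Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*— The particle Probability Hypothesis Density (PHD) filter is usually run with a fixed number $N$ of particles per target. This article determines how $N$ must scale with the number of targets $T$. We consider all filters that know the initial PHD only through its mass and $NT$ independent particles. The error is measured in the worst case over scenes in which one scan amplifies the PHD by at most a factor $\Lambda$. The standard algorithm needs $N\to\infty$ for its relative error to vanish, and $N$ of order at least $T$ to reach the Monte Carlo rate. Both requirements can be lowered, and we find the limits. For fixed $\Lambda$ and horizon $t$, a vanishing relative error is possible if and only if $N\log T\to\infty$, so fewer particles than targets suffice. The threshold for the Monte Carlo rate is of order $\Lambda^t\log T$, and a filter with equal positive weights attains it. For one scan the threshold is $\frac{1}{16}\Lambda\log T$ to first order, and we find the exact error exponent below it.**

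## I. Introduction

The PHD filter of Mahler [2] propagates the intensity of the multiple-target state, and is often implemented with particles [3]. Clark and Bell [1] analysed an implementation with $N$ particles per target. They bounded its mean square error by a constant over the number of particles. The constant grows with the numbers of targets and measurements, and their discussion asks that $T\ll N$. Other work gives mean square bounds [3], higher moments and a central limit theorem [4], time-uniform bounds under stability conditions [5], and better proposals [6]. The convergence results fix the scene and let the number of particles grow. We know of no earlier lower bound that applies to every implementation.

This article asks how far the condition $T\ll N$ can be relaxed. We keep the initialization of [1], which draws $NT$ independent particles from the prior, and allow any computation afterwards. The table gives the worst-case results for a fixed horizon and a fixed bound on the gain per scan.

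| Goal as $T\to\infty$ | Standard filter requires | Threshold for the best filter |
|---|---|---|
| Mean square error $o(T^2)$ | $N\to\infty$ | $N\log T\to\infty$ |
| Mean square error $O(T/N)$, with $N\ge1$ | $N\ge cT$ | $N\asymp\log T$ |

The closest earlier work concerns sums $\sum_j f(p_j)$ over a large alphabet. Logarithmic gains over plug-in estimates, and lower bounds from pairs of priors, are known there [7]–[9]. Polyanskiy and Wu [10] characterize the risk of such problems by a modulus of continuity, and find phase transitions by complex analysis. We borrow these ideas, and our hard examples are sums of this form. We also borrow extrapolation in the sampling rate [11]–[13]. The new points are the exact exponent for the PHD update and the upper bounds for several scans. Over several scans the normalizations are nested and coupled by target motion, so the quantity to be estimated is no longer such a sum.

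Section II recalls facts about Poisson processes, and Section III gives the model. Section IV describes the algorithms and Section V states the results. The proofs are in the appendices.

## II. Poisson Processes

We use the following facts about a Poisson process $\xi$ with finite intensity measure $\mu$ [15]. Given their number, its points are independent with law proportional to $\mu$. Independent displacement, thinning and superposition preserve the Poisson property. Independent labelling splits $\xi$ into independent Poisson processes.

The *Mecke equation* states, with the sum taken over ordered tuples of distinct points, that

$$E\sum_{x_1,\dots,x_i}G(x_1,\dots,x_i;\xi)=\int E\,G\Big(x_1,\dots,x_i;\xi+\sum_{j}\delta_{x_j}\Big)\,d\mu^{\otimes i}.\tag{1}$$

The *Poincaré inequality* states that, for square-integrable $G$,

$$\operatorname{Var}G(\xi)\le\int E\big[(G(\xi+\delta_x)-G(\xi))^2\big]\,\mu(dx).\tag{2}$$

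If $P$ and $K$ are independent Poisson variables with means $x\le y$, then Chernoff's bound with parameter $\frac12\log(y/x)$ gives

$$\max\{\Pr(P\ge K),\Pr(P\ge y)\}\le e^{-(\sqrt y-\sqrt x)^2}.\tag{3}$$

## III. Multiple Target Tracking Model

### A. The PHD Filter

Write $\langle D,\varphi\rangle=\int\varphi\,dD$ and $|D|=\langle D,1\rangle$, and let $\|\varphi\|$ be the supremum norm on $\mathbb R^d$.

At scan $s$, let $\gamma_s$ be the birth intensity and $\phi_s$ the kernel for survival, motion and spawning. Let $Z_s$ be the finite measurement set and $\kappa_s(z)>0$ the clutter intensity at $z\in Z_s$. With detection probability $P_D$ and likelihood $g$, put

$$\nu=1-P_D,\qquad h_{s,z}(x)=P_D(x)g(z|x)/\kappa_s(z).$$

The PHD equations are

$$D_{s|s-1}=\gamma_s+D_{s-1|s-1}\phi_s,\tag{4}$$

$$D_{s|s}=\Big[\nu+\sum_{z\in Z_s}\frac{h_{s,z}}{1+\lambda_{s,z}}\Big]D_{s|s-1},\qquad\lambda_{s,z}=\langle D_{s|s-1},h_{s,z}\rangle.\tag{5}$$

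As in [1], the measurements are fixed and expectations refer to the particles.

### B. Scenes with Bounded Gain

A *scene* consists of a nonzero prior $D_{0|0}$ and the above data for $s=1,\dots,t$. Let $T\ge2$ be an integer and let $\Lambda\ge2$. The class $\mathcal C(T,\Lambda,t)$ contains the scenes that satisfy two conditions.

- **(C1)** $|D_{s|s}|\le T$ for $0\le s\le t$, and $|\gamma_s|\le T$ for $1\le s\le t$.
- **(C2)** For some known $b\ge1$, and all $s$ and $x$,
$$\phi_s(x,\mathbb R^d)\le b,\qquad b\Big[\nu(x)+\sum_{z\in Z_s}h_{s,z}(x)\Big]\le\Lambda.$$

Without spawning we may take $b=1$. Condition (C2) is local, since it bounds the total likelihood ratio at each point. No mixing is assumed, the likelihoods may overlap, and the total number of measurements is unrestricted.

## IV. Particle PHD Filter Algorithms

Both algorithms start from $NT$ independent draws from $D_{0|0}/|D_{0|0}|$. We require $NT$ to be a positive integer, but $N$ may be less than one.

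### A. The Standard Filter

The filter of [1], [3] gives the draws equal weights with total $|D_{0|0}|$. At each scan it predicts by importance sampling, applies (5) to the weighted particles, and resamples. We use only that its weights are nonnegative and that prediction and resampling are conditionally unbiased. Resampling may also empty the particle set, as happens in [1] when the estimated mass rounds to zero.

### B. The Thinning Filter

This filter never estimates the denominators in (5). Particles are labelled with measurements, as in [6], and then compete with dummy particles that represent clutter. The selection is a form of rejection sampling, related to the Bernoulli race used in [14].

Choose rates $r_0<N$ and $r_s\le n_s:=r_{s-1}/\Lambda$.

**Step 0:** *Initialization*

- Draw $P_0\sim\mathrm{Poisson}(r_0|D_{0|0}|)$ and keep the first $\min(P_0,NT)$ draws.

**Step 1:** *Prediction, for $s\ge1$*

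- Move each particle $x$ by the sub-probability kernel $\phi_s(x,\cdot)/b$, deleting it with the remaining probability.
- Add a Poisson process with intensity $r_{s-1}\gamma_s/b$.

**Step 2:** *Labelling*

- Give a particle at $x$ the label $z\in Z_s$ with probability $bh_{s,z}(x)/\Lambda$, or the label "missed" with probability $b\nu(x)/\Lambda$. Otherwise delete it.

**Step 3:** *Selection*

- Keep each missed particle with probability $r_s/n_s$.
- For each $z$, pool the particles labelled $z$ with a $\mathrm{Poisson}(n_s)$ number of dummies.
- Draw $P_z\sim\mathrm{Poisson}(r_s)$ and order the pool at random. Keep its first $P_z$ members, or all of them if there are fewer. Discard the dummies.

The estimate of $\langle D_{t|t},\varphi\rangle$ is $r_t^{-1}\sum_x\varphi(x)$, summed over the final particles and clipped to $[-T,T]$. No particle is duplicated, and at most $3NT$ real particles are created on average over the whole run.

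## V. Bounds for the Particle PHD Filter

### A. Criterion for Optimality

A *filter* is any randomized rule that outputs a number $\hat F$. It is given $\varphi$, the mass $|D_{0|0}|$, the $NT$ initial draws, and every part of the scene other than $D_{0|0}$. Its computation is unlimited. The minimax error is

$$\mathcal R=\inf_{\text{filters}}\ \sup_{\mathcal C(T,\Lambda,t),\ \|\varphi\|\le1}E\big[(\hat F-\langle D_{t|t},\varphi\rangle)^2\big].$$

The estimate $\hat F=0$ shows that $\mathcal R\le T^2$. The results are expressed through the effective number of particles per target,

$$n=N/\Lambda^t.$$

We call $T/n$ the *Monte Carlo rate*. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

### B. Lower Bounds for the Mean Square Error

The lower bounds use the following *test scenes* on the line, which embed in any dimension. Targets are static, always survive and are always detected. There is no birth or spawning. We take

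$$g(z|x)=(1-|z-x|)_+,\qquad Z_s=\{1,\dots,T\},\qquad D_{0|0}=\sum_{j=0}^Tm_j\delta_j,\quad\sum_{j=0}^Tm_j=T,$$

with $\kappa_s=1/\Lambda$ on $[-1,T+1]$. The kernel is Feller and the likelihood is bounded and continuous, as [1] requires. The test function is $\varphi=1$, so the task is to compute the expected number of targets. Put

$$f(x)=\frac{x}{1+x},\qquad\Lambda_t=\Lambda+\dots+\Lambda^t,\qquad\theta=\frac{\Lambda^t}{\Lambda_t}\in[\tfrac12,1].$$

**Lemma 1**
Every test scene lies in $\mathcal C(T,\Lambda,t)$, and

$$|D_{t|t}|=\theta\sum_{j=1}^Tf(\Lambda_tm_j).\tag{6}$$

**Theorem 1**
In the test scene with $m_1=\dots=m_T=1/\Lambda_t$, the standard filter's estimate $\hat T_t$ of the number of targets satisfies

$$E\big[(\hat T_t-|D_{t|t}|)^2\big]\ge\frac{T^2}{256(2n+1)^2}.$$

This holds however many particles are used after initialization. To treat all filters, we need two priors that the particles cannot distinguish.

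**Lemma 2**
Let $T\ge3$, $1/\log T\le\bar n\le\log T$ and $A\ge1$. There are probability densities $\pi_\pm$ on $(0,\infty)$, with mean $1/2$ and variance at most $4/3$, such that

$$\Delta:=|\langle\pi_+-\pi_-,f\rangle|\ge cA^{-5}e^{-2\sqrt A},\qquad\chi^2(p_+\|p_-)\le C(\log T)^7e^{-A/\bar n}.$$

Here $p_\pm$ is the law of a $\mathrm{Poisson}(\bar n\lambda)$ variable with $\lambda\sim\pi_\pm$.

**Theorem 2**
(a) For all values of the parameters, $\mathcal R\ge c\min(T^2,T/n)$.

(b) Let $0<\varepsilon<1/16$. There are $c_\varepsilon>0$ and $T_\varepsilon$, depending only on $\varepsilon$, such that

$$\mathcal R\ge c_\varepsilon T^2\exp\big(-(4+\varepsilon)\sqrt{n\log T}\big)\tag{7}$$

whenever $T\ge T_\varepsilon$ and $n\le(\frac1{16}-\varepsilon)\log T$.

The right side of (7) is at least $c_\varepsilon T^{1+7\varepsilon}$. Thus, for $1\le n\le(\frac1{16}-\varepsilon)\log T$, every filter misses the Monte Carlo rate by a power of $T$.

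### C. Attaining the Monte Carlo Rate

For $0\le s\le t$, set

$$\tau_{-1}=1,\qquad\tau_s=\tau_{s-1}-\tfrac1{13}\Lambda^{-(t-s)/4},\qquad r_s=\tau_s^2N\Lambda^{-s}.\tag{8}$$

Since $\sum_{j\ge0}2^{-j/4}<6.5$, we have $\tau_t>1/2$ and $r_t\ge n/4$.

**Lemma 3**
Let $n\ge1$ and use the rates (8). For every scene in $\mathcal C(T,\Lambda,t)$, the final particles of the thinning filter can be coupled with a Poisson process of intensity $r_tD_{t|t}$, so that the two differ with probability at most $CTe^{-n/170}$.

**Theorem 3**
There is an absolute constant $C_1$ with the following property. If $n\ge C_1\log T$, the thinning filter with rates (8) has mean square error at most $5T/n$, for every scene in $\mathcal C(T,\Lambda,t)$ and every $\|\varphi\|\le1$. Hence

$$c\,\frac{\Lambda^tT}{N}\le\mathcal R\le5\,\frac{\Lambda^tT}{N}\qquad\text{for }N\ge C_1\Lambda^t\log T.$$

For one scan, the constants $4$ and $1/16$ in Theorem 2 are exact.

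**Theorem 4**
Let $t=1$ and $0<\varepsilon<1/16$. With $C$ depending only on $\varepsilon$ and $\Lambda$,

$$\mathcal R\le\begin{cases}CT^2\exp\big(-(4-\varepsilon)\sqrt{n\log T}\big),&n\le\frac1{16}\log T,\\[2pt] CT/n,&n\ge(\frac1{16}+\varepsilon)\log T.\end{cases}$$

### D. Convergence with Fewer Particles than Targets

Run Steps 0–2 with $r_s=r\Lambda^{-s}$, and omit Step 3. The *record* of a particle lists the labels it received and the scans at which it received them. It also gives the final position, if the particle survives scan $t$.

If Step 0 has an unlimited supply of draws, the records form a Poisson process $\xi_r$ with intensity $r\mu$. The measure $\mu$ does not depend on $r$, and

$$|\mu|=|D_{0|0}|+\sum_{s=1}^t\Lambda^{1-s}|\gamma_s|/b\le3T.$$

We construct a statistic that would be accurate at a large rate $S$, and extrapolate its mean from small rates.

**Lemma 4**
Fix a scene in $\mathcal C(T,\Lambda,t)$, a function with $\|\varphi\|\le1$, and an integer $S\ge1$. There is a function $G$ of the records, defined without knowledge of $D_{0|0}$, such that $U(v)=E\,G(\xi_v)$ satisfies:

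1. $|\Lambda^tU(S)/S-\langle D_{t|t},\varphi\rangle|\le C_{\Lambda,t}T/\sqrt S$.
2. $\operatorname{Var}G(\xi_v)\le C_{S,t}\,vT$ for $v>0$.
3. $U(v)/v$ extends to an entire function. For $\operatorname{Re}v>0$ its modulus is at most $3T(|v|/\operatorname{Re}v)^q$, where the integer $q$ depends only on $S$ and $t$.

**Lemma 5**
Let $0<r<S$ and $v_j=r(\ell+j)/(2\ell)$ for $j=1,\dots,\ell$. There are real numbers $\alpha_j$ with $|\alpha_j|\le22^\ell$ such that

$$\Big|H(S)-\sum_{j=1}^\ell\alpha_jH(v_j)\Big|\le e^{-\ell r/(2S)}$$

for every entire function $H$ bounded by $1$ on the disc $|v-S|<S$.

**Theorem 5**
Fix $\Lambda$ and $t$, and let $T\to\infty$ with $N=N(T)$. Then $\mathcal R/T^2\to0$ if and only if $N\log T\to\infty$.

## VI. Discussion

The status of the condition $T\ll N$ depends on the goal. For the absolute error to vanish, no filter of the kind considered can avoid it, by Theorem 2(a). For the Monte Carlo rate, the standard filter needs $N$ of order at least $T$, because its biases at different measurements add up. The thinning filter needs only order $\log T$ at a fixed horizon, and this is optimal. For a vanishing relative error, the threshold is $T/\log T$ particles in total.

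The lower bounds concern filters that see the prior through independent draws. This is the situation at the initialization of [1], and again after any multinomial resampling if only the resampled particles are kept. They do not apply to filters that evaluate or stratify the prior density. All the results are worst-case over measurement records satisfying (C1) and (C2), and the factor $\Lambda^t$ need not be necessary for mixing models.

The filters in Theorems 4 and 5 use signed weights, and serve to show that the lower bounds are tight. For $t\ge2$ we have not determined the constant in the threshold $\Lambda^t\log T$, or the error exponent between the two thresholds.

## Appendix I
## Proofs of the Lower Bounds

Let $L_i$ be the Laguerre polynomials. Write $\mathrm{po}(i;y)=e^{-y}y^i/i!$ and

$$J(a,\lambda)=J_0(2\sqrt{a\lambda})=\sum_{j\ge0}\frac{(-a\lambda)^j}{(j!)^2}.$$

For nonnegative arguments, we use these classical facts [16, §§5.1, 5.4, 7.21]:

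$$|J|\le1,\qquad|L_i(x)|\le e^{x/2},\qquad i\big(L_i(x)-L_{i-1}(x)\big)=xL_i'(x),\tag{9}$$

$$\sum_i\mathrm{po}(i;y)L_i(x)=J(x,y),\qquad\int_0^\infty\mathrm{po}(i;y)J(x,y)\,dy=e^{-x}L_i(x).\tag{10}$$

The power series of $J$ gives, for $v>0$,

$$-\partial_a(a\,\partial_aJ)=\lambda J,\qquad\int_0^\infty e^{-v\lambda}J(a,\lambda)\,d\lambda=v^{-1}e^{-a/v}.\tag{11}$$

Define the decreasing function

$$k(a)=\int_0^\infty e^{-v-a/v}\,\frac{dv}{v}=\int_{\mathbb R}e^{-2\sqrt a\cosh y}\,dy.$$

The first form gives $\int_0^\infty k=1$, and hence $\int_0^\infty a|k'(a)|\,da=1$. With (11) and the symmetry of $J$, it also gives

$$\int_0^\infty k(a)J(a,\lambda)\,da=\frac1{1+\lambda}.\tag{12}$$

The second form gives, for $a\ge1$,

$$ca^{-1/4}e^{-2\sqrt a}\le k(a)\le Ce^{-2\sqrt a},\qquad a|k'(a)|\le C\sqrt a\,e^{-2\sqrt a}.\tag{13}$$

For the lower bound, restrict the integral to $|y|\le a^{-1/4}$. For the upper bounds, use $\sqrt a\cosh y\ge\sqrt a+\cosh y-1$.

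### A. Proof of Lemma 1

We have $\nu=0$ and $\sum_zh_{s,z}\le\Lambda$, so (C2) holds with $b=1$. At integers, $h_{s,z}(j)=\Lambda1\{z=j\}$. The first scan therefore removes the atom at $0$, and each scan maps the mass $m$ at $j\ge1$ to $f(\Lambda m)<1$. This gives (C1).

In reciprocals, the map is $1/m\mapsto1+1/(\Lambda m)$. Its $t$-fold iterate sends $m$ to $\Lambda^tm/(1+\Lambda_tm)$, which proves (6). ∎

### B. Proof of Theorem 1

Unbiasedness and nonnegativity keep all the weight on $\{0,\dots,T\}$. Fix $j\ge1$, and let $\hat m_s$ be the weight at $j$ after scan $s$. The map $m\mapsto f(\Lambda m)$ is increasing and concave. Applying Jensen's inequality at each scan gives

$$E[\hat m_t\mid\hat m_0]\le\theta f(\Lambda_t\hat m_0),$$

both before and after the last resampling.

Put $n'=N/\Lambda_t\le n$ and $X=\Lambda_t\hat m_0$. Then $n'X$ is binomial with parameters $NT$ and $p=1/(T\Lambda_t)\le1/2$. So $X$ has mean $1$, variance $V=(1-p)/n'$, and third central moment at most $V/n'$. We have the identity

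$$f(x)=\frac12+\frac{x-1}4-\frac{(x-1)^2}{4(1+x)}.$$

By the Cauchy–Schwarz inequality,

$$E\frac{(X-1)^2}{1+X}\ge\frac{V^2}{E[(X-1)^2(1+X)]}\ge\frac{V}{2+1/n'}\ge\frac1{2(2n+1)}.$$

Summing over $j$ and using $\theta\ge1/2$, we obtain

$$|D_{t|t}|-E\hat T_t\ge\frac{T}{16(2n+1)}.$$

The mean square error is at least the squared bias. ∎

### C. Proof of Lemma 2

Fix a smooth probability density $\rho_0$ supported in $[0,1]$, and put

$$\rho(a)=\rho_0(a-A),\qquad\sigma(\lambda)=\int\rho(a)J(a,\lambda)\,da.$$

Let $\mathcal L\rho=-(a\rho')'$. Integration by parts and (11) give, for $0\le j\le4$,

$$\lambda^j\sigma(\lambda)=\int(\mathcal L^j\rho)(a)J(a,\lambda)\,da,\qquad\int|\mathcal L^j\rho|\le CA^j.\tag{14}$$

Hence $|\sigma(\lambda)|\le C_0A^4(1+\lambda)^{-4}$ for an absolute $C_0\ge1$. Define

$$\pi_0(\lambda)=3(1+\lambda)^{-4},\qquad\delta=\frac1{C_0A^4},\qquad\pi_\pm=\pi_0\pm\delta\sigma.$$

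Then $\frac23\pi_0\le\pi_\pm\le\frac43\pi_0$.

By (11), the Laplace transform of $\sigma$ is $\hat\sigma(v)=\int\rho(a)v^{-1}e^{-a/v}da$. Both $\hat\sigma$ and its derivative tend to zero as $v\downarrow0$, so $\int\sigma=\int\lambda\sigma=0$. The density $\pi_0$ has mean $1/2$ and second moment $1$. Thus $\pi_\pm$ are probability densities with the stated moments.

*Separation.* Since $f(\lambda)=1-\int_0^\infty e^{-v(1+\lambda)}dv$, (13) gives

$$\Delta=2\delta\int_0^\infty e^{-v}\hat\sigma(v)\,dv=2\delta\int\rho k\ge2\delta k(A+1)\ge cA^{-5}e^{-2\sqrt A}.$$

*Divergence.* Write $p_\pm(i)=p_0(i)\pm\delta d_i$, where $d_i=\int\sigma(\lambda)\mathrm{po}(i;\bar n\lambda)\,d\lambda$. By (9) and (10),

$$|d_i|\le\bar n^{-1}e^{-A/(2\bar n)}.$$

For $i\ge3$ we have $i(i-1)(i-2)\mathrm{po}(i;y)=y^3\mathrm{po}(i-3;y)$. The same argument, with (14) for $j=3$, gives

$$i(i-1)(i-2)|d_i|\le CA^3\bar n^2e^{-A/(2\bar n)}.$$

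Together these bounds yield

$$\delta|d_i|\le C(\log T)^2(1+i)^{-3}e^{-A/(2\bar n)}.$$

Let $Y$ have the Gamma density $y\mapsto\mathrm{po}(i;y)$, whose mean is $i+1$. By Jensen's inequality,

$$p_0(i)=\frac3{\bar n}E\big[(1+Y/\bar n)^{-4}\big]\ge\frac{3\bar n^3}{(\bar n+i+1)^4}\ge\frac{c}{(\log T)^3(1+i)^4}.$$

Since $p_-\ge\frac23p_0$, we conclude that

$$\chi^2(p_+\|p_-)\le6\sum_i\frac{\delta^2d_i^2}{p_0(i)}\le C(\log T)^7e^{-A/\bar n}.\qquad∎$$

### D. Proof of Theorem 2

We use $\mathrm{KL}\le\chi^2$, the additivity of KL over products, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [17].

(a) Let $\delta=\min\{1,(8nT)^{-1/2}\}$. Compare the test scenes with $m_j=1/\Lambda_t$ and with $m_j=(1-\delta)/\Lambda_t$, for all $j\ge1$. For one draw, the $\chi^2$ divergence of the second from the first is $\delta^2/(\Lambda_t-1)\le2\delta^2/\Lambda^t$. The two samples therefore have $\mathrm{KL}\le1/4$ and $\mathrm{TV}\le1/2$.

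By (6), the two values of $|D_{t|t}|$ differ by at least $T\delta/8$. In one of the scenes, any filter thus errs by at least $T\delta/16$ with probability at least $1/4$.

(b) Put $\eta=\varepsilon/8$ and $u=\sqrt{n\log T}$. Apply Lemma 2 with

$$\bar n=(1+\eta)\max(n,1/\log T),\qquad A=(1+\eta)\bar n\log T.$$

Then $\sqrt A=(1+\eta)\max(u,1)$. All limits below are as $T\to\infty$, and are uniform in $n$, $\Lambda$ and $t$. For large $T$ we have $2\sqrt A\le(\frac12-3\varepsilon)\log T$. Hence

$$T\Delta^2\to\infty,\qquad T\chi^2(p_+\|p_-)\le C(\log T)^7T^{-\eta}\to0.\tag{15}$$

*A random scene.* Draw $\lambda_1,\dots,\lambda_T$ independently, all from $\pi_+$ or all from $\pi_-$. Set

$$\tilde m_j=\frac{\lambda_j}{\Lambda_t}\ \ (j\ge1),\qquad\tilde m_0=T-\frac{T}{2\Lambda_t},\qquad M=\sum_{j=0}^T\tilde m_j.$$

Take the test scene with $m_j=T\tilde m_j/M$, and let $F=|D_{t|t}|$. We have $EM=T$, $\operatorname{Var}M\le T$ and $M\ge3T/4$. Since $xf'(x)\le1/4$,

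$$\Big|F-\theta\sum_jf(\lambda_j)\Big|\le\frac T4\,|\log(M/T)|\le\frac12|M-T|.$$

Let $F_\pm=\theta T\langle\pi_\pm,f\rangle$. As $0\le f\le1$, it follows that $E(F-F_\pm)^2\le T$ under the corresponding prior. By (15), $|F-F_\pm|<T\Delta/8$ with probability $1-o(1)$. Also, $|F_+-F_-|\ge T\Delta/2$.

*Indistinguishable counts.* Given the $\lambda_j$, let $K_0,\dots,K_T$ be independent Poisson variables with means $\bar n\Lambda_t\tilde m_j$. The law of $K_0$ is the same under both priors, and $K_1,\dots,K_T$ are independent with law $p_\pm$. By (15), the two laws of $(K_0,\dots,K_T)$ are at total variation distance $o(1)$.

*A test from a filter.* Place $K_j$ points at $j$ and order all the points at random. Given the $\lambda_j$ and the total count, they are independent draws from $D_{0|0}/T$. The total has conditional mean $\bar n\Lambda_tM$, and

$$\bar n\Lambda_tT\ge\max\{(1+\eta)NT,\ T/\log T\}.$$

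By Chebyshev's inequality, the total is at least $NT$ with probability $1-o(1)$.

Suppose some filter had worst-case error at most $10^{-4}T^2\Delta^2$. Feed it the first $NT$ points, and choose the sign whose value $F_\pm$ is nearer to $\hat F$. By Markov's inequality, $|\hat F-F|<T\Delta/8$ with probability at least $0.99-o(1)$. The sign is then correct with probability at least $0.99-o(1)$ under both priors. This contradicts the total variation bound. Therefore

$$\mathcal R\ge10^{-4}T^2\Delta^2\ge cT^2A^{-10}e^{-4\sqrt A}\ge c_\varepsilon T^2e^{-(4+\varepsilon)u}.\qquad∎$$

## Appendix II
## Proofs of the Upper Bounds

We analyse each filter as though Step 0 had an unlimited supply of draws. By (3), this changes the outcome with probability at most

$$\exp\big(-(\sqrt N-\sqrt{r_0})^2T\big).\tag{16}$$

Every estimate is clipped to $[-T,T]$. Clipping never increases the error, and an exceptional event of probability $p$ then costs at most $4T^2p$.

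### A. Proof of Lemma 3

Write $\dagger$ for a dummy, and put

$$Q_z=\frac{h_{s,z}D_{s|s-1}+\delta_\dagger}{1+\lambda_{s,z}}.$$

Define an *ideal* run in which every pool with fewer than $P_z$ members is extended to size $P_z$ by independent draws from $Q_z$. We show by induction that its particles after scan $s$ are Poisson with intensity $r_sD_{s|s}$. This is true for $s=0$.

After Step 1, the particles are Poisson with intensity $r_{s-1}D_{s|s-1}/b$. After Step 2, the classes are independent Poisson processes with intensities $n_s\nu D_{s|s-1}$ and $n_sh_{s,z}D_{s|s-1}$.

The pool of $z$ therefore has size $K_z\sim\mathrm{Poisson}(n_s(1+\lambda_{s,z}))$. Given $K_z$, its randomly ordered members are independent with law $Q_z$. The first $P_z$ members of the extended pool thus form a Poisson process with intensity $r_sQ_z$. Removing the dummies and superposing the classes gives intensity $r_sD_{s|s}$, by (5).

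Drive the actual and ideal runs with the same randomness. They agree unless Step 0 runs short or an extension contains a real particle. In the ideal run, the expected number of such particles at scan $s$ is

$$\sum_z\frac{\lambda_{s,z}}{1+\lambda_{s,z}}E(P_z-K_z)_+.$$

The fractions sum to at most $|D_{s|s}|\le T$. By (3),

$$E(P_z-K_z)_+\le E[P_z1\{P_z>K_z\}]=r_s\Pr(P_z\ge K_z)\le r_se^{-(\sqrt{n_s}-\sqrt{r_s})^2}.$$

Put $y_s=n\Lambda^{(t-s)/2}\ge1$. The rates (8) give $(\sqrt{n_s}-\sqrt{r_s})^2=y_s/169$ and $r_s\le y_s^2$. The probability (16) is at most $e^{-y_0/169}$. The runs therefore differ with probability at most

$$T\sum_{s=0}^ty_s^2e^{-y_s/169}\le CTe^{-n/170}\sum_{s=0}^ty_s^{-1}\le CTe^{-n/170}.\qquad∎$$

### B. Proof of Theorem 3

Before clipping, the ideal estimate is unbiased with variance $\langle D_{t|t},\varphi^2\rangle/r_t\le4T/n$. By Lemma 3, the actual mean square error is at most

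$$4T/n+CT^3e^{-n/170}.$$

The second term is at most $T/n$ when $n\ge C_1\log T$ and $C_1$ is large enough. The lower bound is Theorem 2(a). ∎

### C. Proof of Theorem 4

Constants in this proof may depend on $\varepsilon$ and $\Lambda$. Put $\eta=\varepsilon/8$ and run Steps 0–2 with $r_0=(1-\eta)N$, so that $n_1=(1-\eta)n$. Since $e^{-x}\le1/x$, the event in (16) costs at most $CT/n$.

The classes are independent Poisson processes with intensities $n_1\nu D_{1|0}$ and $n_1h_{1,z}D_{1|0}$. By (C1) and (C2), their total intensity is at most $2\Lambda Tn_1$. Let $K_z$ be the number of particles labelled $z$. For $A\ge1$, define

$$\beta(i)=\int_0^Ak(a)L_i(a/n_1)\,da,$$

$$\hat F=\frac1{n_1}\Big[\sum_{x\text{ missed}}\varphi(x)+\sum_z\ \sum_{x\text{ labelled }z}\beta(K_z-1)\varphi(x)\Big].$$

*Bias.* By (1), the term for $z$ has mean $\langle D_{1|0},h_{1,z}\varphi\rangle E\beta(K_z)$. By (10),

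$$E\beta(K_z)=\int_0^Ak(a)J(a,\lambda_{1,z})\,da.$$

Comparing this with (12), and using (13), we get

$$\text{bias}^2\le\Big(2\Lambda T\int_A^\infty k\Big)^2\le CT^2Ae^{-4\sqrt A}.\tag{17}$$

*Variance.* Adding a missed particle changes $n_1\hat F$ by at most $1$. Adding a particle to a class of size $i$ changes it by at most $|\beta(i)|+i|\beta(i)-\beta(i-1)|$, where the last term is absent for $i=0$. By (9) and integration by parts,

$$i\big(\beta(i)-\beta(i-1)\big)=Ak(A)L_i(A/n_1)-\int_0^A(ak(a))'L_i(a/n_1)\,da.$$

Put $\omega(a)=a/(2n_1)-2\sqrt a$. By (9), (13) and the integrability of $k+a|k'|$, every such change is at most

$$\Gamma=C\Big[1+e^{\omega(1)}+Ae^{\omega(A)}+\int_1^A\sqrt a\,e^{\omega(a)}da\Big].$$

The Poincaré inequality now gives

$$\operatorname{Var}\hat F\le CT\Gamma^2/n.\tag{18}$$

We choose $A$ separately in the two cases. If the chosen value is below $1$, the estimate $\hat F=0$ already satisfies the claim, so we assume $A\ge1$.

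*Case $n\le\frac1{16}\log T$.* Take $A=(1-\eta)^2n\log T$. Then $1/n\le\log T$, $A\le(\log T)^2$, and

$$e^{2\omega(A)}=T^{1-\eta}e^{-4\sqrt A}\ge1.$$

The function $\omega$ is convex with $\omega(0)=0$, so $\omega\le\omega(A)$ on $[0,A]$. Thus $\Gamma^2\le CA^3T^{1-\eta}e^{-4\sqrt A}$. The variance and the cost of (16) are both at most

$$C(\log T)^7T^{2-\eta}e^{-4\sqrt A}\le CT^2e^{-4\sqrt A}.$$

Adding (17) proves the claim, because $4\sqrt A=(4-\varepsilon/2)\sqrt{n\log T}$.

*Case $n\ge(\frac1{16}+\varepsilon)\log T$.* Take $\sqrt A=4(1-\eta)n_1$. Then $\omega(a)\le-2\eta\sqrt a$ on $[0,A]$, so $\Gamma\le C$ and (18) is at most $CT/n$. Moreover,

$$4\sqrt A=16(1-\eta)^2n\ge\log T+\varepsilon n.$$

So (17) is at most $CTn^2e^{-\varepsilon n}\le CT/n$. ∎

### D. Proof of Lemma 4

Call $y=(s,z)$ a *vertex of level $s$*. Write $y\in e$ if the record $e$ received label $z$ at scan $s$. A record contains at most one vertex of each level. Put $w_y=1/(1+\lambda_y)$, and let $W_s(e)$ be the product of $w_y$ over the vertices of $e$ of level at most $s$.

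Weighted by $W_s$, the particles alive after scan $s$ have mean measure $r\Lambda^{-s}D_{s|s}$. This follows by induction. With weights $W_{s-1}$, the particles labelled $z$ have mean measure $r\Lambda^{-s}h_{s,z}D_{s|s-1}$, and the missed ones have mean measure $r\Lambda^{-s}\nu D_{s|s-1}$. Multiplying the former by $w_{(s,z)}$ and summing gives (5).

Let $\varphi(e)$ be $\varphi$ at the final position of $e$, or $0$ for a deleted particle. We have shown that, for $y$ of level $s$,

$$\lambda_y=\Lambda^s\int1\{y\in e\}W_{s-1}(e)\,\mu(de),\qquad\langle D_{t|t},\varphi\rangle=\Lambda^t\int\varphi W_t\,d\mu.\tag{19}$$

For a finite configuration $\xi$ of records, let $K_y$ be the number of records containing $y$. Define, level by level,

$$\hat\lambda_y=\frac{\Lambda^s}{S}\sum_{e\in\xi:\,y\in e}\hat W_{s-1}(e),\qquad\hat w_y=\frac{1\{K_y\le S^2\}}{1+\hat\lambda_y},$$

where $\hat W_s$ is formed from $\hat w$ as $W_s$ is from $w$. Set $G(\xi)=\sum_{e\in\xi}\varphi(e)\hat W_t(e)$.

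*Part 1.* Take $\xi=\xi_S$, and put

$$\mathcal E_s=\frac1SE\sum_{e\in\xi}|\hat W_s(e)-W_s(e)|,\qquad\bar\lambda_y=\frac{\Lambda^s}{S}\sum_{e\in\xi:\,y\in e}W_{s-1}(e).$$

By (19), $\bar\lambda_y$ has mean $\lambda_y$ and variance at most $\Lambda^s\lambda_y/S$. All weights lie in $[0,1]$. With sums over the vertices of level $s$, we therefore have

$$\mathcal E_s\le\mathcal E_{s-1}+\Lambda^{-s}E\sum_y\bar\lambda_y|\hat w_y-w_y|.$$

Compare both $\hat w_y$ and $w_y$ with $1/(1+\bar\lambda_y)$. Since $f(x)\le\min(1,\sqrt x)$, this gives

$$\bar\lambda_y|\hat w_y-w_y|\le|\hat\lambda_y-\bar\lambda_y|+1\{K_y>S^2\}+\bar\lambda_y^{1/2}|\bar\lambda_y-\lambda_y|.$$

Sum over $y$ and take expectations. The first term contributes at most $\Lambda^s\mathcal E_{s-1}$. The second contributes at most $|\mu|/S$, by Markov's inequality. The third contributes at most $(\Lambda^s/S)^{1/2}\sum_y\lambda_y$, by Cauchy–Schwarz, and $\sum_y\lambda_y\le\Lambda^s|\mu|$. Hence

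$$\mathcal E_s\le2\mathcal E_{s-1}+6T(\Lambda^s/S)^{1/2},\qquad\mathcal E_0=0.$$

By (19), the error in Part 1 is at most $\Lambda^t\mathcal E_t\le C_{\Lambda,t}T/\sqrt S$.

*Part 2.* Add one record. Let $\mathcal V_s$ be the set of vertices of level at most $s$ whose value $\hat w_y$ changes. Each lies in at most $S^2$ old records, since otherwise $\hat w_y$ is zero both before and after.

A vertex of level $s$ can change only if it lies in the new record, or in an old record that meets $\mathcal V_{s-1}$. Thus

$$|\mathcal V_s|\le1+(S^2+1)|\mathcal V_{s-1}|.$$

So $G$ changes by at most $1+S^2|\mathcal V_t|$, which is bounded in terms of $S$ and $t$. Now apply (2).

*Part 3.* By (1),

$$\frac{U(v)}{v}=\int\varphi(e)V_e(v)\,\mu(de),\qquad V_e(v)=E\,\hat W_t(e;\xi_v+\delta_e).$$

Give the records of $\xi_v$ independent uniform marks in $[0,1]$. The intensity becomes $v\tilde\mu$, where $\tilde\mu=\mu\otimes\mathrm{Leb}$.

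We evaluate $\hat W_t(e;\xi_v+\delta_e)$ by an exploration that starts by querying the vertices of $e$. A query at $y$ reveals the records of $\xi_v$ containing $y$, in increasing order of mark. It stops after $S^2+1$ records, or at mark $1$ if there are fewer. This decides whether $K_y\le S^2$. If so, all records containing $y$ are known, and we query their vertices of lower level in a fixed order. Levels decrease, so at most $q=q(S,t)$ records are revealed.

Let $R(\xi)$ be the region inspected when exploring $\xi$. It is the union, over the queried vertices $y$, of the sets of marked records that contain $y$ and have mark at most the stopping mark. Any configuration that agrees with $\xi$ on $R(\xi)$ produces the same exploration.

Call a finite configuration $\xi'$ *complete* if exploring it reveals all of it. Exploring $\xi$ then reveals exactly $\xi'$ if and only if $\xi'$ is complete and $\xi\cap R(\xi')=\xi'$. Summing over $\xi'$ and using (1), we obtain

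$$V_e(v)=\sum_{i=0}^q\frac{v^i}{i!}\int1\{\xi'\text{ complete}\}\,\hat W_t(e;\xi'+\delta_e)\,e^{-v\tilde\mu(R(\xi'))}\,\tilde\mu^{\otimes i}(d\xi').$$

Since $\tilde\mu$ is finite, this defines an entire function of $v$, locally bounded uniformly in $e$. Taking moduli term by term gives, for $\operatorname{Re}v>0$,

$$|V_e(v)|\le(|v|/\operatorname{Re}v)^q\,V_e(\operatorname{Re}v)\le(|v|/\operatorname{Re}v)^q.$$

Integrating against $\mu$ completes the proof. ∎

### E. Proof of Lemma 5

Put $\zeta_j=1-v_j/S\in(0,1)$ and

$$B(\zeta)=\prod_j\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}.$$

The residue theorem gives

$$\frac{B(0)}{2\pi i}\oint_{|\zeta|=1}\frac{H(S-S\zeta)}{\zeta B(\zeta)}\,d\zeta=H(S)-\sum_j\alpha_jH(v_j),\qquad\alpha_j=-\frac{B(0)}{\zeta_jB'(\zeta_j)}.$$

Since $|B|=1$ on the unit circle, the left side has modulus at most $|B(0)|=\prod_j\zeta_j\le e^{-\ell r/(2S)}$.

We have $|B(0)/\zeta_j|\le1$, $|\zeta_i-\zeta_j|=|i-j|r/(2\ell S)$ and $1-\zeta_i\zeta_j\le2r/S$. Hence

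$$|B'(\zeta_j)|\ge\frac{(j-1)!\,(\ell-j)!}{(4\ell)^{\ell-1}}\ge\frac{(\ell-1)!}{(8\ell)^{\ell-1}}\ge(8e)^{-\ell},$$

and $|\alpha_j|\le22^\ell$. ∎

### F. Proof of Theorem 5

If $N\log T$ is bounded along a subsequence, Theorem 2(b) keeps $\mathcal R/T^2$ away from zero on that subsequence.

Suppose now that $N\log T\to\infty$. Generate the records at rate $r=\frac12\min(N,1)$. Then $r\log T\to\infty$, and the probability (16) tends to zero. Fix $S$, and put

$$H(v)=\Big(\frac v{2S}\Big)^q\frac{U(v)}{3Tv}.$$

On the disc $|v-S|<S$ we have $|v|^2<2S\operatorname{Re}v$. Part 3 of Lemma 4 therefore gives $|H|\le1$ there.

Apply Lemma 5 with $\ell=\lfloor\frac1{10}\log T\rfloor$. Since $v_j\le r$, thinning the records gives a copy of each $\xi_{v_j}$. The statistic

$$\hat H_j=\Big(\frac{v_j}{2S}\Big)^q\frac{G(\xi_{v_j})}{3Tv_j}$$

has mean $H(v_j)$. By Part 2 of Lemma 4, its variance is at most $C_{S,t}/(rT)$. Since $22^\ell\le T^{0.31}$, Minkowski's inequality gives

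$$E\Big[\Big(\sum_j\alpha_j\hat H_j-H(S)\Big)^2\Big]^{1/2}\le e^{-\ell r/(2S)}+\ell\,T^{0.31}\Big(\frac{C_{S,t}}{rT}\Big)^{1/2}\to0.$$

Take $\hat F=3\cdot2^q\Lambda^tT\sum_j\alpha_j\hat H_j$. It estimates $\Lambda^tU(S)/S$ with mean square error $o(T^2)$. After clipping, Part 1 of Lemma 4 yields

$$\limsup_{T\to\infty}\mathcal R/T^2\le C_{\Lambda,t}^2/S.$$

Since $S$ is arbitrary, the limit is zero. ∎
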